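\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\sink}{u_{\mathrm{s}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{The Rate and Computation Time of Fixed Random-Compute\\
by an Elementary Workload Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillani, Vyavahare and Bagchi proposed two random walk algorithms, Fixed and
Flexible Random-Compute, that evaluate a binary tree of operations inside a
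network. They stated one theorem on the rate and two on the computation time.
We revisit all three, for $K\ge2$ independent Bernoulli sources of rate
$0<\beta<1$. For the fixed algorithm, an elementary workload argument shows that
the transmission queues are stable exactly when every node is asked for less
than one transmission per slot on average. At every stable rate the average
computation time equals $1/\beta$, which implies the stated time bound. The two
stated rate bounds are false in general. We give counterexamples and prove
corrected bounds, which include the stated lower bound for regular graphs with
$K\ge4$. For the flexible algorithm no rate is stable, so its time bound holds
vacuously. We also give a short proof of the coalescence estimate behind that
bound, for a single round of lazy walks without queueing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor network often has to report only a function of its readings. Its nodes
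can then combine packets on their way to the sink, which is called in-network
computation. Gillani, Vyavahare and Bagchi~\cite{GVB} showed how to do this
without routing tables when the allowed combinations form a binary tree. Packets
perform random walks, and two operands are combined either at a designated node
(the fixed scenario) or wherever they meet (the flexible scenario).

How fast can data be fed to such a network, and how fast do the answers come
out? For the first question, \cite{GVB} quotes a theorem on data collection and
a theorem on divisible functions. For the second, it follows each packet through
the levels of the tree and estimates its delay in the queues. We analyse the
fixed scenario through one quantity: the expected number of transmissions that a
node would still make if the sources were switched off. Queueing changes when a
packet moves but not where it goes, so no delay has to be estimated. Beyond
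linear algebra, the argument uses only the classical limit theorems, optional
stopping and the convergence theorem for countable Markov chains.

\paragraph*{Our contributions}
Throughout, there are $K\ge2$ independent Bernoulli sources of rate $0<\beta<1$.
As in~\cite{GVB}, stability refers to the transmission queues.
\begin{enumerate}
\item We find the critical rate of Fixed Random-Compute exactly, and bound it by
the spectral gap and by cuts (Theorem~\ref{thm:rate}). We do not prove Theorem~1
of~\cite{GVB} as stated, because both of its inequalities have counterexamples.
Our lower bound implies the stated one on regular graphs with $K\ge4$.
\item We show that the average computation time of Fixed Random-Compute is
$1/\beta$ at every stable rate (Theorem~\ref{thm:fixed}). This gives Theorem~2
of~\cite{GVB} in full.
\item We show that Flexible Random-Compute has no stable rate, so Theorem~3
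of~\cite{GVB} is true but vacuous. Most of its proof estimates the coalescence
time of one round without queueing. For lazy walks we prove that estimate by a
second moment computation (Theorem~\ref{thm:flexible}).
\end{enumerate}

\paragraph*{Related work}
All our remarks on~\cite{GVB} concern its arXiv text. We have not seen the text
of the later journal article~\cite{GVBjournal} and make no claim about it. The
closest other work treats collection at one sink, with no combination of
packets~\cite{GBV,GB}. There the critical rate is governed by a Laplacian
system, and \cite[Lemma~1]{GB} derives a spectral lower bound from that system.
Our spectral estimate is of the same kind. Narayan, Saniee and
Marbukh~\cite{NSM} also express the load of random walk routing through the
Laplacian. Cut bounds on the rate of function computation appear in Banerjee,
Gupta and Shakkottai~\cite{BGS}.

The use of one workload function per server goes back to Rosberg~\cite{Rosberg}.
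Kompalli and Mazumdar~\cite{KM} apply it to multiclass networks whose routing
does not depend on the class. That setting excludes ours, where the fate of a
packet depends on its type and on its partner. Maxima of linear functions are
standard test functions for queueing networks~\cite{DM}, and the passage from a
drift inequality to return times is also standard~\cite{MT}. The step we add is
a discrete Harnack inequality, which shows that an idle node is far from
attaining the maximum. The instability of the flexible algorithm is the
phenomenon found by Harrison~\cite{Harrison} in assembly queues. The coalescence
estimate in~\cite{GVB} adapts work of Cooper, Els\"asser, Ono and
Radzik~\cite{CEOR}.

\paragraph*{Paper organization}
Sections~\ref{sec:model} and~\ref{sec:algos} recall the model and the algorithms.
Section~\ref{sec:results} gives the metrics, the theorems and the
counterexamples. Section~\ref{sec:proofs} contains the proofs, and
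Section~\ref{sec:conclusion} lists open questions.

\section{Modelling Assumptions and Computation Scenarios}
\label{sec:model}

\paragraph{The network model}
The network is a connected simple graph $G=(V,E)$ on $n$ nodes, with a sink
$\sink$ and a set $V_s$ of $K\ge2$ sources. Node $u$ has degree $d_u$, and the
extreme degrees are $d_{\min}$ and $d_{\max}$. Simple random walk has transition
probabilities $\cP[u,v]=1/d_u$ for $uv\in E$, second largest eigenvalue
$\lambda_2$, and worst-case expected hitting time $\thit$.

\paragraph{The binary tree function schema}
The function is given by a rooted tree $\T$ of height $h$. Its $K$ leaves
correspond to the sources. Each of its $K-1$ internal vertices is an operation
on the values of its two children.

\paragraph{The data generation model}
Time is slotted and the network starts empty. In each slot, each source
independently generates a packet with probability $\beta\in(0,1)$. Let $A_i(t)$
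count the packets generated for leaf $i$ before slot $t$. The $\ell$th packets of
the sources make up round $\ell$. We write $(a,\ell)$ for the packet carrying the
value of $a\in\T$ in round $\ell$, and call $a$ its \emph{type}. Two packets of
the same round are \emph{partners} if their types are siblings.

\paragraph{The two scenarios}
In the fixed scenario we are given an injection $\phi:\T\to V$ that maps each
leaf to its source, and operation $a$ may be performed only at $\phi(a)$. In the
flexible scenario any node may perform any operation.

\section{The Algorithms}
\label{sec:algos}

\paragraph{Routing scheme}
Node $u$ has a transmission queue, of length $Q_t(u)$ at the start of slot $t$.
We put $|Q_t|=\sum_uQ_t(u)$, and call $u$ \emph{busy} if $Q_t(u)>0$ and
\emph{idle} otherwise. In each slot every busy node independently sends a
uniformly chosen packet of its queue to a uniformly chosen neighbour. A packet
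that is generated, received or formed in a slot can be sent from the next slot
on. Packets of the root type leave the network at the sink.

\paragraph{Fixed Random-Compute}
A packet of type $a$ starts at $s_a=\phi(a)$. Its target $z_a$ is the image under
$\phi$ of the parent of $a$, or the sink if $a$ is the root. The packet is
\emph{delivered} when it first reaches $z_a$. A delivered operand waits for its
partner in separate storage. Once both are there, they are replaced by one
packet of the parent type, which joins the transmission queue.

\paragraph{Flexible Random-Compute}
There is no separate storage. Partners stay in the transmission queues until
they are at the same node, where they are replaced by one packet of the parent
type.

\section{Performance Metrics and Our Results}
\label{sec:results}

Both definitions in this section are those of~\cite{GVB}.

\begin{definition}[Stable rate of computation]
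\label{def:stable}
The rate $\beta$ is stable if
$F(x)=\lim_{t\to\infty}\Prb[\|Q_t\|_\infty<x]$ exists for every $x$, and
$F(x)\to1$ as $x\to\infty$.
\end{definition}

Let $g_a(v,u)$ be the expected number of departures from $u$ of a simple random
walk started at $v$ and stopped at $z_a$. In the fixed scenario, the expected
number of transmissions that one round requires of $u$ is its \emph{load}
\[
\rho(u)=\sum_{a\in\T}g_a(s_a,u).
\]
For a node $i\ne\sink$, let $\delta_i$ be the minimum of
$\sum_{u\in U,\,v\notin U}\cP[u,v]$ over the sets $U\subset V$ that contain $i$
but not $\sink$.

\begin{theorem}[Fixed model rate]
\label{thm:rate}
A rate $\beta\in(0,1)$ is stable for Fixed Random-Compute if and only if
$\beta<\beta^*:=1/\max_u\rho(u)$. Moreover,
\[
\frac{1-\lambda_2}{(1+\sqrt3)(K-1)+2}\cdot\frac{d_{\min}}{d_{\max}}
\;\le\;\beta^*\;\le\;\min_{i\in V_s\setminus\{\sink\}}\delta_i .
\]
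\end{theorem}

\paragraph{Rate results: Discussion and examples}
Theorem~1 of~\cite{GVB} asserts instead that the rate lies between
\begin{equation}
\label{eq:claimed}
\frac{1-\lambda_2}{2\sqrt3\,(K-1)}\Bigl(\frac{d_{\min}}{d_{\max}}\Bigr)^{1/2}
\qquad\text{and}\qquad
\min_{i\in V\setminus\{\sink\}}\delta_i .
\end{equation}
For $K\ge4$ we have $(1+\sqrt3)(K-1)+2\le2\sqrt3(K-1)$, so we recover this lower
bound on regular graphs. We recover the upper bound whenever its minimum is
attained at a source. In general both fail.

\emph{The square root must be removed.} Take a star with $q\ge2K$ outer nodes,
and place the vertices of $\T$ and the sink on distinct outer nodes. Each of the
$2K-1$ packets of a round leaves the centre $q$ times on average, so
$\beta^*\le1/((2K-1)q)$. Since $\lambda_2=0$, the lower bound
in~\eqref{eq:claimed} is $1/(2\sqrt3(K-1)\sqrt q)$, which is larger because
$q\ge4$. Here our lower bound is within a factor $1.6$ of $\beta^*$.

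\emph{The constant fails for $K=2$.} Take the complete graph on $n\ge4$ nodes,
with the sink outside $\phi(\T)$. A source sends its own packet $2(n-1)/n$ times
on average, and each of the other two packets $(n-1)/n$ times
(see~\eqref{eq:green}). As $1-\lambda_2=n/(n-1)$, we get
$\beta^*\le(1-\lambda_2)/4<(1-\lambda_2)/(2\sqrt3)$.

\emph{A cut that carries no traffic gives no bound.} Let $K=2$. Join both sources
and the sink to a fourth node $r$, which performs the operation. Join the sink
also to one node of a new clique on $q\ge4$ nodes. No packet enters the clique.
The load is $3$ at $r$, $2$ at each source and $0$ elsewhere, so $\beta^*=1/3$.
Taking $U$ to be the clique shows that the upper bound in~\eqref{eq:claimed} is
at most $1/q$.

\medskip
We turn to the second metric. Let $\tau^\ell$ be the first time at which the
function values of rounds $1,\dots,\ell$ have all reached the sink.

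\begin{definition}[Average function computation time]
The average function computation time is
$\bar\tau=\lim_{\ell\to\infty}\tau^\ell/\ell$.
\end{definition}

\begin{theorem}[Fixed model computation time]
\label{thm:fixed}
If $\beta\in(0,1)$ is stable for Fixed Random-Compute, then
$\tau^\ell/\ell\to1/\beta$ almost surely and in $L^1$.
\end{theorem}

Let $\pi_v=d_v/(2|E|)$, and let $\nu=n\sum_v\pi_v^2$ be the degree variability
used in~\cite{CEOR,GVB}.

\begin{theorem}[Flexible model]
\label{thm:flexible}
\leavevmode
\begin{enumerate}
\item[(a)] No rate $\beta\in(0,1)$ is stable for Flexible Random-Compute.
\item[(b)] Consider one round without queueing: all $K$ operands are present at
time $0$, every packet takes an independent step in every slot, and partners
merge when they are at the same node. Let the walk be simple or lazy, with all
nontrivial eigenvalues at most $1-\gamma<1$ in absolute value. Let $\tmix$ be its
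mixing time to total variation distance $1/4$. Then the root value is formed in
expected time
\[
O\Bigl(h\log K\,\Bigl(\tmix+\frac{n}{\nu\gamma}\Bigr)\Bigr),
\]
where the implied constant is absolute.
\end{enumerate}
\end{theorem}

\paragraph*{Computation time results: Discussion}
Theorems~2 and~3 of~\cite{GVB} state that at a stable rate $\beta\le1/2$ the
fixed and the flexible algorithm satisfy, respectively,
\[
\bar\tau\le\alpha\log K\Bigl(\frac1\beta+\frac{h\,\thit}{1-c(\beta)}\Bigr),
\qquad
\bar\tau\le\hat\alpha\log K\Bigl(\frac1\beta+\frac{h\,\tmix}{1-c(\beta)}
\Bigl(\log^2K+\frac{n}{\nu\log n}\Bigr)\Bigr).
\]
Here $\alpha,\hat\alpha>1$ are constants and $c(\beta)\in[0,1]$. Since
$2\log K\ge1$, Theorem~\ref{thm:fixed} gives the first bound with $\alpha=2$,
whether $\tau^\ell$ is read as a random time or as its expectation. By
Theorem~\ref{thm:flexible}(a), the hypothesis of the second is never met.

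The estimate underlying the second bound is that one undelayed round coalesces
in expected time
$O\bigl(\frac{h}{1-\lambda_2}(\log^3K\log n+\frac n\nu\log K)\bigr)$. For a lazy
walk we may take $\gamma$ to be its spectral gap, and $\tmix=O(\gamma^{-1}\log n)$
by~\cite[Theorem~12.3]{LPW}. Theorem~\ref{thm:flexible}(b) then gives this
estimate with $\log K$ in place of $\log^3K$. Some aperiodicity is necessary:
simple walks started on opposite sides of a bipartite graph never meet.

\section{Proofs}
\label{sec:proofs}

Until the proof of Theorem~\ref{thm:flexible} we consider Fixed Random-Compute.
Constants may depend on the network, the schema, $\phi$ and $\beta$, but not on
time. We write $\cF_t$ for the history before slot $t$.

\subsection{Rate Analysis}

Let $N_a(t)$ be the minimum of $A_i(t)$ over the leaves $i$ of the subtree rooted
at $a$. The packets that can be built from the data generated so far are the
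$(a,\ell)$ with $\ell\le N_a(t)$. Let $X_{a,\ell}(t)$ be the position of such a
packet, taken to be $s_a$ before it is formed and $z_a$ after it is delivered.
The \emph{workload} of $u$ is
\[
W_t(u)=\sum_{a\in\T}\ \sum_{\ell=1}^{N_a(t)}g_a\bigl(X_{a,\ell}(t),u\bigr).
\]

\begin{lemma}
\label{lem:work}
\leavevmode
\begin{enumerate}
\item[(a)] $\sum_uW_t(u)\le(h+1)\,\thit\,|Q_t|$. If $Q_t=0$, then every
$(a,\ell)$ with $\ell\le N_a(t)$ has been delivered.
\item[(b)] $W_t(u)\le Q_t(u)+\sum_vW_t(v)\cP[v,u]$.
\item[(c)] For every $m\ge1$ there are $L$ and $p>0$ such that
$\Prb[Q_{t+L}=0\mid\cF_t]\ge p$ whenever $|Q_t|\le m$.
\item[(d)] The increments of $W_t(u)$ are bounded, and
\begin{align*}
\E[W_{t+1}(u)-W_t(u)\mid\cF_t]
&=\sum_a\E[N_a(t+1)-N_a(t)\mid\cF_t]\,g_a(s_a,u)-\ind{Q_t(u)>0}\\
&\le\beta\rho(u)-\ind{Q_t(u)>0}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(a,\ell)$ \emph{pending} if $\ell\le N_a(t)$ and it has not been delivered.
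A pending packet is either in a transmission queue or has a pending operand. So
each pending packet is a queued packet or an ancestor of one, and there are at
most $(h+1)|Q_t|$ of them. Each contributes at most $\thit$ to $\sum_uW_t(u)$.
This proves (a).

Now switch off the sources at time $t$. Some packet moves in every slot until all
pending packets have completed their walks, and $W_t(u)$ is the expected number
of transmissions that $u$ still makes. The expected number of receptions at $u$
is then $\sum_vW_t(v)\cP[v,u]$. Each reception adds at most one packet to the
queue of $u$, which gives (b). By (a) and Markov's inequality, if $|Q_t|\le m$
then the queues empty within $L=\lceil2(h+1)\thit m\rceil$ slots with probability
at least $1/2$. The real sources are silent for $L$ slots with probability
$(1-\beta)^{KL}$, which gives (c).

In one slot at most $n$ terms of $W_t(u)$ change, and at most one new term
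$g_a(s_a,u)$ appears for each $a$. Hence the increments are bounded. When a busy
node $v$ sends a packet of type $a$, the expected change in its term is
$\sum_w\cP[v,w]g_a(w,u)-g_a(v,u)=-\ind{v=u}$. This gives the equality in (d).
For the inequality, fix a leaf attaining the minimum $N_a(t)$. The minimum can
grow only if that leaf generates a packet.
\end{proof}

Let $R_t=\min\{r\ge0:Q_{t+r}=0\}$ be the wait until all transmission queues are
empty. The next lemma is the main step. Workloads drift down at busy nodes, and
after a small perturbation only busy nodes can be close to the maximum.

\begin{lemma}
\label{lem:drain}
If $\beta<\beta^*$, then $\sup_t\E R_t<\infty$. Moreover, there is a constant $C$
such that $\E R_T\le C\log(2+\E T)$ for every stopping time $T$ of finite mean.
\end{lemma}

\begin{proof}
Put $\varepsilon=(1-\beta/\beta^*)/(2n)$ and
\[
Y_t(u)=\frac{W_t(u)+\varepsilon Q_t(u)}{d_u},\qquad M_t=\max_uY_t(u).
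\]

\emph{Busy nodes.} A queue grows by at most $n$ in a slot. By
Lemma~\ref{lem:work}(d), the conditional drift of $Y_t(u)$ at a busy node is at
most $(-2n\varepsilon+n\varepsilon)/d_u\le-\varepsilon$.

\emph{Idle nodes.} For every node $u$ let $S(u)=M_td_u-W_t(u)$, so that
$S(u)\ge\varepsilon Q_t(u)\ge0$. Since $\sum_vd_v\cP[v,u]=d_u$,
Lemma~\ref{lem:work}(b) gives
\[
\sum_vS(v)\cP[v,u]\le S(u)+Q_t(u)\le(1+1/\varepsilon)S(u).
\]
Thus $S(v)\le(n+n/\varepsilon)S(u)$ for neighbours $u,v$. Following a path, we
get $\varepsilon Q_t(v)\le S(v)\le(n+n/\varepsilon)^nS(u)$ for all $u,v$. If $u$
is idle then $S(u)=d_u(M_t-Y_t(u))$. So there is a constant $\kappa>0$ with
\[
Y_t(u)\le M_t-\kappa|Q_t|\qquad\text{for every idle }u.
\]

\emph{Combining the two cases.} Let $\Delta\ge1$ bound the absolute increments of
every $Y_t(u)$, and set
\[
\theta=\frac{\varepsilon}{2\Delta^2},\qquad\eta=\frac{\theta\varepsilon}{4},
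\qquad\Phi_t=\sum_ue^{\theta Y_t(u)}\ge1.
\]
As $e^x\le1+x+x^2$ for $|x|\le1$, in one slot each busy term is multiplied on
average by at most $1-\theta\varepsilon+\theta^2\Delta^2=1-2\eta$. After the slot
the idle terms sum to at most $3ne^{-\theta\kappa|Q_t|}\Phi_t$. This is at most
$\eta\Phi_t$ when $|Q_t|$ exceeds a suitable constant $m$. Otherwise it is at
most a constant $B$, by Lemma~\ref{lem:work}(a). Hence
\begin{equation}
\label{eq:drift}
\E[\Phi_{t+1}\mid\cF_t]\le(1-\eta)\Phi_t+B\,\ind{|Q_t|\le m}.
\end{equation}
It follows that $\E\Phi_t\le n+B/\eta$ for all $t$, and by optional stopping that
$\E\Phi_T\le n+B\,\E T$.

Let $J$ count the slots $t\in[T,T+R_T)$ with $|Q_t|\le m$. By
Lemma~\ref{lem:work}(c), each of them has conditional probability at least $p$ of
being among the last $L$ slots of this interval. So $\E J\le L/p$.
By~\eqref{eq:drift} and $\log x\le x-1$, the nonnegative process $\log\Phi_t$ has
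drift at most $-\eta+B\,\ind{|Q_t|\le m}$. Summing over
$T\le t<T+\min(R_T,k)$ and letting $k\to\infty$ gives
\[
\eta\,\E R_T\le\E\log\Phi_T+B\,\E J\le\log\E\Phi_T+BL/p .
\]
Both claims follow from the two bounds stated after~\eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{A stable rate is below $\beta^*$.} If $\beta$ is stable, then
$|Q_t|/t\to0$ in probability. As $|Q_t|\le Kt$, Lemma~\ref{lem:work}(a) gives
$\E W_t(u)=o(t)$. Summing the equality in Lemma~\ref{lem:work}(d) gives
\[
\E W_t(u)=\sum_a\E N_a(t)\,g_a(s_a,u)-\sum_{j<t}\Prb[Q_j(u)>0].
\]
Since $\E N_a(t)/t\to\beta$, the time average of $\Prb[Q_j(u)>0]$ tends to
$\beta\rho(u)$. Choose $m$ with $\Prb[|Q_j|\le m]\ge1/2$ for all large $j$. For
these $j$, Lemma~\ref{lem:work}(c) gives $\Prb[Q_{j+L}=0]\ge p/2$. So
$\beta\rho(u)\le1-p/2<1$ for every $u$.

\medskip
\emph{A rate below $\beta^*$ is stable.} A queue loses at most one packet per
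slot, so $\|Q_t\|_\infty\le R_t$. By Lemma~\ref{lem:drain} the queues have
bounded means. It remains only to check that the limit in
Definition~\ref{def:stable} exists.

Fix an ordering $\omega$ of the leaves. Of two siblings in $\T$, call \emph{late}
the one whose subtree contains the $\omega$-first leaf below their parent. Let
$Z^\omega$ be the Markov chain, started empty, that counts queued packets by node
and type under the following change of rules: a delivered packet of a late type
turns at once into one of the parent type, and any other delivered packet
vanishes. The empty state can be reached from every state, and from itself in one
step. So $Z^\omega$ is irreducible and aperiodic on the states it can visit. Only
finitely many states have all queues shorter than $x$, so the probability of this
event tends to a limit $F_\omega(x)$.

Suppose that the counts $A_i(t)$ increase along $\omega$ with gaps larger than
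$w$, and that $R_t\le w/2$. Put $\sigma=t+R_t$. A late type $b$ with sibling $b'$
satisfies $N_b(t+w)\le N_{b'}(\sigma)$. By Lemma~\ref{lem:work}(a), the packets
of type $b'$ delivered by time $\sigma$ are exactly those of rounds up to
$N_{b'}(\sigma)$. So between times $\sigma$ and $t+w$, every packet of type $b$
finds its partner waiting on delivery, and no packet of type $b'$ does. During
this period, of length at least $w/2$, the queues therefore evolve as $Z^\omega$.

By the central limit theorem and symmetry, the condition on the counts has
probability tending to $1/K!$ for each $\omega$. By Lemma~\ref{lem:drain},
$\Prb[R_t>w/2]=O(1/w)$ uniformly in $t$. Letting $t\to\infty$ and then
$w\to\infty$ shows that $F(x)$ exists and equals $\sum_\omega F_\omega(x)/K!$.

\medskip
\emph{The upper bound.} Let $U$ contain a source but not the sink. In one round,
the walks of that source's packet and of its ancestors join up to form a walk to
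the sink. So the round makes at least one transmission out of $U$, and
\[
1\le\sum_{u\in U,\,v\notin U}\rho(u)\cP[u,v]
\le\frac1{\beta^*}\sum_{u\in U,\,v\notin U}\cP[u,v].
\]

\emph{The lower bound.} Let $D=\operatorname{diag}(d_u)$, let
$\cL=I-D^{1/2}\cP D^{-1/2}$ be the normalised Laplacian, and let $e_u$ be the
unit vector at $u$. Put $H=D^{-1/2}\cL^+D^{-1/2}$, where $\cL^+$ is the
pseudoinverse. Counting departures minus arrivals at each node shows that
$\psi(u)=g_a(s_a,u)/d_u$ solves $D^{1/2}\cL D^{1/2}\psi=e_{s_a}-e_{z_a}$. This
determines $\psi$ up to an additive constant, and $\psi(z_a)=0$. Hence
\begin{equation}
\label{eq:green}
g_a(s_a,u)=d_u\,(e_u-e_{z_a})^{\top}H\,(e_{s_a}-e_{z_a}).
\end{equation}
The symmetric matrix $H$ has its eigenvalues in $[0,\Lambda]$, where
$\Lambda=1/((1-\lambda_2)d_{\min})$. So $\|H-\frac\Lambda2I\|\le\frac\Lambda2$,
and
\[
x^{\top}Hy\le\tfrac\Lambda2\bigl(\|x\|_2\|y\|_2+x^{\top}y\bigr)
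\qquad\text{for all }x,y.
\]
For two siblings with starting nodes $s,s'$ and target $z$, take $x=e_u-e_z$ and
$y=e_s+e_{s'}-2e_z$. Together they contribute at most
$d_u\Lambda(\sqrt3+1+\frac12\ind{u\in\{s,s'\}})$ to $\rho(u)$. For the root, with
starting node $s$ and target $z$, take $y=e_s-e_z$. It contributes at most
$d_u\Lambda(\frac32+\frac12\ind{u=s})$. There are $K-1$ pairs of siblings, and at
most one indicator is nonzero because $\phi$ is injective. Therefore
$\rho(u)\le d_{\max}\Lambda\bigl((1+\sqrt3)(K-1)+2\bigr)$.
\end{proof}

\subsection{Computation Time Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $T_\ell$ be the first time at which every source has generated $\ell$
packets. It is the maximum of $K$ sums of $\ell$ independent geometric variables
of mean $1/\beta$. So $T_\ell/\ell\to1/\beta$ almost surely and in $L^1$. By
Lemma~\ref{lem:work}(a),
\[
T_\ell\le\tau^\ell\le T_\ell+R_{T_\ell}.
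\]
A stable rate is below $\beta^*$, so Lemma~\ref{lem:drain} gives
$\E R_{T_\ell}=O(\log\ell)$. This proves convergence in $L^1$. It also shows that
$\sum_kR_{T_{k^2}}/k^2$ has finite mean, which gives almost sure convergence
along $\ell=k^2$. Since $\tau^\ell$ is nondecreasing, the whole sequence
converges almost surely.
\end{proof}

\paragraph{A shortcut}
If $\bar\tau$ is taken as a limit in probability, parts (a) and (c) of
Lemma~\ref{lem:work} are enough. The bound $\E J\le L/p$ used only part (c), and
for all $m$ and $w$ it gives
\[
w\,\Prb[R_t\ge w]\le L/p+w\sup_j\Prb[|Q_j|>m].
\]
So stability makes the family $(R_t)$ tight. For $\xi>0$ and
$t=\lceil(1+\xi)\ell/\beta\rceil$, we have $T_\ell\le\tau^\ell\le t+R_t$ with
probability tending to $1$. Hence $\tau^\ell/\ell\to1/\beta$ in probability.

\begin{proof}[Proof of Theorem~\ref{thm:flexible}]
(a) Take two leaves $i\ne j$. At time $t$ there are $|A_i(t)-A_j(t)|$ rounds for
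which exactly one of them has generated its packet. Each such round has begun and
cannot have finished, so it has a packet in some transmission queue. Thus
$n\|Q_t\|_\infty\ge|A_i(t)-A_j(t)|$. The difference is a random walk with step
variance $2\beta(1-\beta)>0$, so its absolute value tends to infinity in
probability. Hence $F(x)=0$ for all $x$.

(b) Two independent stationary walks are at the same node with probability
$\mu=\nu/n$. The pair is a reversible chain whose nontrivial eigenvalues are at
most $1-\gamma$ in absolute value. So the indicators of meeting at two times $j$
apart have covariance at most $\mu(1-\gamma)^j$. The number of meetings in
$k=\lceil8/(\mu\gamma)\rceil$ steps therefore has mean $k\mu$ and variance at
most $2k\mu/\gamma$. By Chebyshev's inequality it is zero with probability at
most $1/4$. From any starting positions, the pair is within total variation
distance $1/2$ of stationarity after $\tmix$ steps. So it meets within a block of
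$\tmix+k$ steps with probability at least $1/4$.

Suppose that all values deeper than some level of $\T$ have been formed. Each
value still missing at that level then has both of its operands walking. There
are at most $K$ such pairs, so one of them remains after $r$ blocks with
probability at most $K(3/4)^r$. The expected number of blocks needed to complete
the level is thus at most $\sum_{r\ge0}\min\{1,K(3/4)^r\}=O(\log K)$. Summing
over the $h$ levels gives the bound.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

With independent Bernoulli sources, the loads $\rho(u)$ determine the stable
rates of Fixed Random-Compute, and at those rates the average computation time is
$1/\beta$.

\paragraph{Future work: Latency}
The metric $\bar\tau$ measures throughput and does not see the delay of an
individual round. The constants in Lemma~\ref{lem:drain} are very large, so good
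bounds on that delay in terms of $\thit$ and $\beta^*-\beta$ need a finer
argument.

\paragraph{Future work: A rate for the flexible scenario}
Theorem~\ref{thm:flexible}(a) shows that Definition~\ref{def:stable} is too
strict for Flexible Random-Compute, because operands whose partners do not yet
exist stay in the transmission queues. One can ask instead for which $\beta$ this
algorithm satisfies $\tau^\ell/\ell\to1/\beta$. We have not settled that
question.

\end{document}
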